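# Abstaining Saves One Third of the Samples for Estimating the Average

Claude

*Autonomous unpublished manuscript*

**Abstract**

A weak sampler estimates the average of a bounded function, but may say "I don't know" with any probability below 1, and is judged only on the runs in which it answers. We determine what this freedom is worth. As the allowed additive error tends to zero, the optimal number of samples drops to two thirds of the usual number, whatever the error probability. We also find how rarely a sampler must answer in order to obtain each smaller saving, and the optimal number of samples for relative error.

For functions with values in a finite subset of a normed space, we characterize the optimum by a variational problem over convex functions. We deduce that in every norm and dimension, abstaining saves at most a fraction $2\ln 2-1<0.39$ of the samples.

**Key words:** Sampling, Estimating, Post-selection, Approximate counting, Lower bounds.

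## 1 Introduction

Suppose that an algorithm queries a function $f:\{0,1\}^n\to[0,1]$ at a few points, and has to estimate its average to within $\epsilon$, with error probability below $\delta$. Suppose also that, having seen the sample values, it may refuse to answer. It may refuse almost always, provided that for every $f$ the error probability is below $\delta$ *given that it answers*. Canetti, Even and Goldreich [CEG] introduced such **weak samplers** as a device for bounding the expected number of samples of ordinary samplers. We ask about the device itself: does the right to abstain save any samples, and if so, how many?

Let $z$ be the number that the absolute value of a standard Gaussian exceeds with probability $\delta$, so that $z^2\sim 2\ln\frac1\delta$ as $\delta\to0$. On a large domain, the optimal number of samples for an ordinary sampler is $(1+o(1))t_0$, where

$$t_0=\frac{z^2}{4\epsilon^2}.$$

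This is classical; see [V, Chapter 8] for fixed $\delta$, and [Ch, Ho] for $\delta\to0$.

**The number of samples.** We show that the optimal number of samples for a weak sampler is

$$(1+o(1))\frac{z^2}{6\epsilon^2}=\Big(\frac23+o(1)\Big)t_0, \tag{1}$$

uniformly in $\delta\le\frac12$. The constant $\frac14$ is the maximum of the variance $p(1-p)$ of a coin, and $\frac16$ is its *average* over $p\in[0,1]$.

The reason is roughly as follows. Given that the sampler answers, the number of ones among $t$ samples follows an exponential family in the log-odds $\theta$. Its Fisher information is the derivative of its mean, and so has integral at most $t$. By choosing when to abstain, the sampler can spread this total over the values of $\theta$ as it pleases.

The same principle gives the optimum for Boolean functions and *relative* error $\epsilon$, namely

$$(1+o(1))\frac{z^2}{\epsilon^2}\,n\ln 2. \tag{2}$$

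This is the query complexity of approximate counting with post-selection. Cade [Ca] gave an algorithm for that problem, but we know of no earlier matching lower bound.

We remark that Theorem 1 of [CEG] asserts a lower bound of $\Omega(\epsilon^{-2}\log\frac1\delta)$ for weak samplers, but its proof has a gap. The proof considers only the two averages $\frac12\pm\epsilon$, which a weak sampler can tell apart with $O(\epsilon^{-1}\log\frac1\delta)$ samples. The gap does not concern ordinary samplers, for which other proofs are also known [BKS]. Bound (1) shows that the assertion is nevertheless true for small $\epsilon$.

**The probability of answering.** For fixed $\delta$ and $0<\sigma<\frac13$, we show that the best answering probability of a sampler that uses $(1-\sigma)t_0$ samples is

$$\exp\Big(-\frac{3\sigma+(1-3\sigma)\ln(1-3\sigma)+o(1)}{6}\;t_0\Big). \tag{3}$$

In particular, a sampler that answers with constant probability saves nothing to first order.

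**Vector-valued functions.** Bound (3) is a special case of a general characterization. For functions into any finite subset of any normed space, the achievable pairs of precision and answering probability are described exactly by convex functions whose gradients lie in a simplex. We use this to show that the limiting ratio between the weak and the ordinary number of samples is always at least

$$2-2\ln2=0.6137\ldots \tag{4}$$

This covers, for example, estimating a histogram in total variation distance, or many averages at once. We do not know whether (4) can be raised to $\frac23$.

**Related work.** Post-selected testing between two hypotheses was solved by Regula, Lami and Wilde [RLW]. It is well known that selection preserves exponential families while changing their Fisher information [BD, FST]. It is also known that selection does not change a Bayesian posterior [Da], and our lower bounds start from this observation. Abstention has been studied in quantum metrology as well [GRC, CFJC]. To our knowledge, these works do not determine the minimax cost of estimating a mean, and (1)–(4) are new.

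## 2 The setting

Let $N=2^n$, and let $\bar v_f$ be the average of $f$. A sampler is a randomized, possibly adaptive, oracle algorithm. We count only its worst-case number of samples, and allow it arbitrary computation and coins of arbitrary bias. It **answers** if its output is not the symbol $\perp$. A **weak $(\epsilon,\delta)$-sampler** $S$ answers with positive probability on every $f$, and satisfies

$$\mathrm{Prob}\big(|S^f-\bar v_f|>\epsilon \;\big|\; S^f\ne\perp\big)<\delta .$$

Its **answering probability** is $\inf_f\mathrm{Prob}(S^f\neq\perp)$. It is **ordinary** if it always answers. In lower bounds we may assume that a sampler with at most $t\le N$ samples queries exactly $t$ distinct points.

Throughout, $0<\delta\le\frac12$. Let $Q(s)=\mathrm{Prob}(|g|>s)$ for a standard Gaussian $g$, and define $z$ by $Q(z)=\delta$. Then $z>0.674$ and $z^2=\Theta(\log\frac1\delta)$. Shifting the Gaussian integral gives

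$$Q(s+u)\le e^{-su}Q(s)\qquad(s,u\ge0). \tag{5}$$

We write $\mathcal N(C)$ for a centered Gaussian vector with covariance $C$, and $\preceq$ for the positive semidefinite order. Sections 4 and 5 use the following published results. Here $K$ is a closed convex set that is symmetric about the origin.

- **(F1)** [An] For every $v$ we have $\mathrm{Prob}(\mathcal N(C)\in K+v)\le\mathrm{Prob}(\mathcal N(C)\in K)$. Consequently, the right side is non-increasing in $C$.
- **(F2)** [CFM] The function $(s_1,\dots,s_d)\mapsto\mathrm{Prob}(\mathcal N(\mathrm{diag}(e^{s_i}))\in K)$ is log-concave.
- **(F3)** [LO] If $\mathrm{Prob}(\mathcal N(C)\notin K)\le Q(s)$ and $\lambda\ge1$, then $\mathrm{Prob}(\mathcal N(C)\notin\lambda K)\le Q(\lambda s)$.
- **(F4)** [EG, Chapter 6] A convex function $\psi$ on $\mathbf R^d$ has a second-order Taylor expansion almost everywhere. The resulting Hessian $\nabla^2\psi$ is the absolutely continuous part of its distributional Hessian, which is a positive semidefinite measure.
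- **(F5)** [HP] If $V^TV=I$ and $D$ is positive definite, then $\ln(V^TDV)\succeq V^T(\ln D)V$.

## 3 The number of samples of a weak sampler

In this section we prove bounds (1) and (2). Both follow from Proposition 1 below, which concerns estimating the bias of a coin on a general scale.

**Theorem 1** *Let $\epsilon\to0$, and let $\delta\le\frac12$ and $n$ vary so that $z^2/\epsilon^2=o(2^n)$. The least number of samples of a weak $(\epsilon,\delta)$-sampler is $(1+o(1))z^2/(6\epsilon^2)$. The lower bound holds even for Boolean functions, and the upper bound is attained non-adaptively.*

**Theorem 2** *Consider Boolean functions, and call an answer $v$ correct if $|v-\bar v_f|\le\epsilon\bar v_f$. Let $\epsilon\to0$, with $\delta\le\frac12$ and $\log(z/\epsilon)=o(n)$. The least number of samples of a weak sampler whose conditional error probability is below $\delta$ is $(1+o(1))\,z^2\epsilon^{-2}\,n\ln2$.*

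**Remarks:**

- Two averages do not suffice for the lower bound. Query $t$ distinct random points, and answer only if all values agree, saying $\frac12+\epsilon$ for ones and $\frac12-\epsilon$ for zeros. (This is the test of [RLW].) On Boolean functions with average $\frac12\pm\epsilon$, the conditional error probability is at most $(\frac{1-2\epsilon}{1+2\epsilon})^t\le e^{-4\epsilon t}$. The slip in [CEG] is in the display following their Inequality (6), where the distribution of the sample values is not conditioned on answering.
- The standard estimate $Q(z)\ge\sqrt{2/\pi}\,\frac{z}{1+z^2}e^{-z^2/2}$ gives $\delta\ge\frac1{15}e^{-5z^2/8}$. Hence $z^2/6\ge\frac4{15}\ln\frac1{15\delta}$. In its range of parameters, Theorem 1 therefore implies the bound $t\ge\frac1{4\epsilon^2}\ln\frac1{8e\sqrt\pi\delta}$ asserted in [CEG].

Let $p(\theta)=e^\theta/(1+e^\theta)$. A **scale** is a smooth function $\phi:\mathbf R\to\mathbf R$ with $\phi'>0$ and $|\phi''|\le\phi'$. Both $p$ and $\ln p$ are scales.

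**Proposition 1** *For every $\gamma\in(0,1)$ there is $\omega\in(0,1)$ such that the following holds for all $\delta\le\frac12$, all scales $\phi$, all $a<b$, and all $0<\epsilon\le\omega\min_{[a-1,b+1]}\phi'$.*

**(a).** *There is a procedure that reads $t\le(1+\gamma)^4(z/\epsilon)^2\int_{a-1}^{b+1}\phi'^2$ independent bits of bias $p(\theta)$, and answers with positive probability on every outcome. For every $\theta\in[a,b]$, given that it answers, its answer is within $\epsilon$ of $\phi(\theta)$ with probability more than $1-\delta$.*

**(b).** *If $t\le(1-\gamma)^4(z/\epsilon)^2\int_a^b\phi'^2$, then there is a distribution of $\theta$ on $[a-1,b+1]$ with the following property. Given any outcome of $t$ independent bits of bias $p(\theta)$, every real $u$ satisfies $\mathrm{Prob}(|\phi(\theta)-u|>\epsilon)\ge(1+\frac\gamma{10})\delta$.*

Part (b) holds for *every* outcome, however unlikely. This is what makes it useful against weak samplers.

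**Lemma 1** *Let $f$ be a random Boolean function. Suppose that, given its values at any $t$ distinct points, every fixed answer is incorrect with probability at least $\delta$. Then no weak sampler with $t$ samples has conditional error probability below $\delta$ on all functions.*

**Proof.** Conditioning on the coins and the sample values gives $\mathrm{Prob}(\text{incorrect answer})\ge\delta\cdot\mathrm{Prob}(\text{answer})$. For a sampler as in the statement, conditioning on $f$ gives the opposite strict inequality. $\square$

**Proof of Theorem 1:** Fix a small $\gamma>0$, and use the scale $\phi=p$. Note that

$$\int_{-\infty}^{\infty}\phi'(\theta)^2\,d\theta=\int_0^1p(1-p)\,dp=\frac16 .$$

For the upper bound, query independent uniform points $x$, and for each one generate a bit of bias $\gamma+(1-2\gamma)f(x)$. The bits are independent, with bias $\gamma+(1-2\gamma)\bar v_f\in[\gamma,1-\gamma]$. Apply Proposition 1(a) on the corresponding fixed interval, with precision $(1-2\gamma)\epsilon$. This yields a weak sampler with at most $(1+O(\gamma))z^2/(6\epsilon^2)$ samples.

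For the lower bound, fix $[a,b]$ with $\int_a^b\phi'^2\ge(1-\gamma)/6$, and let

$$t\le\frac{(1-\gamma)^5}{(1+2\gamma)^2}\cdot\frac{z^2}{6\epsilon^2}.$$

Draw $\theta$ as in Proposition 1(b), with precision $(1+2\gamma)\epsilon$. Let the values of $f$ be independent bits of bias $p=p(\theta)$.

Condition on the values at $t$ points, of which $k$ are ones. Then $N\bar v_f=k+B$, where given $\theta$ the variable $B$ is binomial with parameters $N-t$ and $p$. By [Ho], we have $|\frac B{N-t}-p|\le\gamma\epsilon$ except with probability $2e^{-2\gamma^2\epsilon^2(N-t)}=o(\delta)$. Outside this exception, since $t=o(N)$, a correct answer $v$ satisfies

$$\Big|\frac{Nv-k}{N-t}-p\Big|\le\frac{N\epsilon}{N-t}+\gamma\epsilon\le(1+2\gamma)\epsilon .$$

Thus every $v$ is incorrect with probability at least $(1+\frac\gamma{10})\delta-o(\delta)\ge\delta$. Apply Lemma 1, and let $\gamma\to0$. $\square$

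**Proof of Theorem 2:** Use the scale $\phi=\ln p$. Its derivative $1-p$ lies in $[\frac14,1]$ for $\theta\le1$, and $\int_a^0\phi'^2=|a|-O(1)$ for $a<0$.

For the upper bound, generate bits of bias $\bar v_f/2$. Unless $f\equiv0$, the corresponding $\theta$ lies in $[-\ln(2N),0]$. Apply Proposition 1(a) on this interval, with precision $\ln(1+\epsilon)$. When all bits are zero, the procedure constructed below answers $\phi(a-1)$, which is incorrect for every $\theta\in[a,b]$. So we may instead declare the average to be $0$ whenever it answers on this outcome. This handles $f\equiv0$.

For the lower bound, take $[a,b]=[-(1-\gamma)\ln N,0]$, precision $(1+2\gamma)\epsilon$, and any $t$ allowed by Proposition 1(b). Draw $f$ as in the previous proof. Now $pN\ge N^\gamma/6$, whereas $t$, $z$ and $1/\epsilon$ are $N^{o(1)}$. By the multiplicative Chernoff bound, given any $t$ sample values, $|\bar v_f-p|\le\gamma\epsilon p$ except with probability $\exp(-N^{\gamma-o(1)})=o(\delta)$. Outside this exception, a correct answer $v$ is positive and satisfies $|\ln v-\ln p|\le(1+2\gamma)\epsilon$. Apply Lemma 1, and let $\gamma\to0$. $\square$

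The proof of Proposition 1 uses a version of Laplace's approximation that is uniform in $\delta$.

**Lemma 2** *For every $\gamma\in(0,1)$ there is $\eta\in(0,\frac12)$ such that the following holds for all $\delta\le\frac12$. Let $U$ be convex on an interval $J$ containing $W=[-z/\eta,z/\eta]$, and suppose that $|U(y)-y^2/2|\le\eta y^2/2$ on $W$.*

**(a).** *Let $Y$ be distributed on $J\cap(y_0+h\mathbf Z)$, where $0<h\le\eta$, with probabilities proportional to $e^{-U}$. Then $\mathrm{Prob}(|Y|>(1+\gamma)z)<\delta$.*

**(b).** *Let $Y$ have density proportional to $e^{-U}$ on $J$. If $B\cap W$ has measure at most $2(1-\gamma)z$, then $\mathrm{Prob}(Y\notin B)\ge(1+\frac\gamma{10})\delta$.*

**Proof.** All asymptotics are for $\eta\to0$, uniformly in $\delta$. In case (a), give each point $y$ the mass $he^{-U(y)}$. Outside $W$, convexity gives $U(y)\ge z|y|/(4\eta)$. So in both cases the mass outside $W$ is $O(e^{-z^2/(4\eta^2)})=o(\delta)$. The Gaussian mass outside $W$ is also $o(\delta)$. The total mass is $\sqrt{2\pi}(1+o(1))$.

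In case (a), comparison of the sum with an integral bounds the probability by

$$(1+o(1))\,Q\big((1+\tfrac\gamma2)z\big)+o(\delta)\le\big(e^{-\gamma z^2/2}+o(1)\big)\delta<\delta,$$

where we used (5).

In case (b), a centered interval has the largest Gaussian mass among sets of its measure. So, again by (5), the probability is at least

$$(1-o(1))\,Q\big((1-\tfrac\gamma2)z\big)-o(\delta)\ge(1-o(1))e^{\gamma z^2/4}\delta .$$

This suffices, because $z^2/4>1/9$. $\square$

**Proof of Proposition 1:** Take $\eta$ from Lemma 2, and let $\omega$ be sufficiently small in terms of $\gamma$ and $\eta$. Put $\lambda(\theta)=c\,\phi'(\theta)^2$, where $c=(1+\gamma)^4(z/\epsilon)^2$ in part (a) and $c=(1-\gamma)^4(z/\epsilon)^2$ in part (b). On $[a-1,b+1]$ we have

$$\sqrt\lambda\ge(1-\gamma)^2z/\omega. \tag{6}$$

Also, changing $\theta$ by at most $\sqrt\omega$ changes $\phi'$ by a factor of at most $e^{\sqrt\omega}$.

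**(a).** Let $\kappa(\theta)=\int_{a-1}^\theta\lambda$ and $t=\lfloor\kappa(b+1)\rfloor$. Let $\vartheta$ be the inverse function of $\kappa$, and let $\Phi(k)=\int_0^k\vartheta$. On seeing $k$ ones, the procedure answers with probability proportional to $e^{-\Phi(k)}/\binom tk$. Its answer is $\phi(\vartheta(k))$.

Fix $\theta\in[a,b]$. Given that the procedure answers, the probability of $k$ is proportional to $e^{k\theta-\Phi(k)}$. In the variable $y=(k-\kappa(\theta))/\sqrt{\lambda(\theta)}$, this is proportional to $e^{-U(y)}$, where

$$U(0)=U'(0)=0,\qquad U''(y)=\lambda(\theta)/\lambda(\vartheta(k)).$$

We have $|\vartheta(k)-\theta|\le\sqrt\omega$ whenever $|y|\le e^{-2\sqrt\omega}\sqrt{\omega\lambda(\theta)}$. By (6), this range contains $W$, and the spacing $\lambda(\theta)^{-1/2}$ is at most $\eta$. So Lemma 2(a) applies, and $|y|\le(1+\gamma)z$ with probability more than $1-\delta$.

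On $W$, the derivative of $\phi(\vartheta(k))$ with respect to $y$ is at most $e^{\sqrt\omega}/\sqrt c$. With the same probability, the error is therefore at most $e^{\sqrt\omega}(1+\gamma)z/\sqrt c\le\epsilon$.

**(b).** Let $\Psi''=\lambda$ and $\Psi'(a)=0$. Give $\theta$ the density proportional to $(1+e^\theta)^te^{-\Psi(\theta)}$ on $[a-1,b+1]$. Given an outcome with $k$ ones, its density is proportional to $e^{k\theta-\Psi(\theta)}$. Since $0\le k\le t\le\Psi'(b)$, there is $\theta_k\in[a,b]$ with $\Psi'(\theta_k)=k$.

In the variable $y=(\theta-\theta_k)\sqrt{\lambda(\theta_k)}$, the density is proportional to $e^{-U}$, where $U(0)=U'(0)=0$ and $U''=\lambda(\theta)/\lambda(\theta_k)$. By (6), $y\in W$ implies $|\theta-\theta_k|\le\sqrt\omega$. So $U$ satisfies the hypothesis of Lemma 2, and $d\phi/dy\ge e^{-\sqrt\omega}/\sqrt c$ on $W$. The set where $|\phi-u|\le\epsilon$ thus meets $W$ in measure at most $2\epsilon e^{\sqrt\omega}\sqrt c\le2(1-\gamma)z$. Apply Lemma 2(b). $\square$

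## 4 Vector-valued functions and the probability of answering

In this section we characterize the asymptotic performance of weak samplers for any finite range, and derive (3). Fix $\delta$, a norm on $\mathbf R^d$, and a set $X=\{x_1,\dots,x_m\}\subset\mathbf R^d$ with $m\ge2$. We consider functions $f:\{0,1\}^n\to X$, and measure errors in the given norm.

Let $\rho(C)$ be the least $r$ with $\mathrm{Prob}(\|\mathcal N(C)\|\le r)\ge1-\delta$. The function $\rho$ is continuous, is monotone by (F1), and satisfies $\rho(cC)=\sqrt c\,\rho(C)$. For $\theta\in\mathbf R^{m-1}$, put $\theta_m=0$ and

$$\psi_0(\theta)=\ln\sum_{i=1}^m e^{\theta_i},\qquad p_i(\theta)=e^{\theta_i-\psi_0(\theta)},\qquad\mu(\theta)=\sum_{i=1}^m p_i(\theta)x_i .$$

Let $A(\theta)$ be the Jacobian matrix of $\mu$.

A **potential** is a convex function $\psi$ on $\mathbf R^{m-1}$ whose subgradients all lie in the simplex $\Delta=\{\kappa\ge0:\sum_i\kappa_i\le1\}$. Its **radius** is

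$$r(\psi)=\operatorname*{ess\,sup}_\theta\ \sup_{\eta>0}\ \rho\big(A(\theta)(\nabla^2\psi(\theta)+\eta I)^{-1}A(\theta)^T\big).$$

It has **deficit at most $E$** if $\psi_0-E\le\psi\le\psi_0$. We allow $E=\infty$, in which case the conditions on the answering probability below are void.

**Theorem 3** *Let $E\in[0,\infty]$.*

**(a).** *Let $\psi$ be a potential with deficit at most $E$, and let $r>r(\psi)$ and $s>0$. For all large $t$ and all $n$, there is a weak $(r/\sqrt t,\delta)$-sampler that queries $t$ independent uniform points and has answering probability at least $e^{-(E+s)t}$.*

**(b).** *Suppose that for infinitely many $t$ there is a weak $((r+o(1))/\sqrt t,\delta)$-sampler with $t$ samples, on a domain of size $N\ge t^2$, whose answering probability is at least $e^{-(E+o(1))t}$. Then there is a potential with deficit at most $E$ and radius at most $r$.*

The following identity computes radii. Let $h_1,\dots,h_m>0$, and let $H$ be the matrix of the quadratic form $\xi\mapsto\min_s\sum_{i=1}^mh_i(\xi_i-s)^2$, where $\xi_m=0$. Then

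$$AH^{-1}A^T=\sum_{i=1}^m\frac{p_i^2}{h_i}(x_i-\mu)(x_i-\mu)^T. \tag{7}$$

Indeed, for $u\in\mathbf R^d$ the numbers $w_i=p_i\langle u,x_i-\mu\rangle$ sum to zero, and $A^Tu=(w_i)_{i<m}$. Hence $u^TAH^{-1}A^Tu=\max_{\xi\in\mathbf R^m}\sum_i(2w_i\xi_i-h_i\xi_i^2)=\sum_iw_i^2/h_i$.

The Hessian of $\psi_0$ has this form with $h_i=p_i$. Then (7) is the covariance $\Sigma(p)$ of a single sample. Put

$$r_0=r(\psi_0)=\max_p\rho(\Sigma(p)),\qquad r_*=\inf_\psi r(\psi).$$

Every potential satisfies

$$\psi(\theta)-\psi(0)\le\max_{i\le m}\theta_i\le\psi_0(\theta), \tag{8}$$

so it can be shifted to lie below $\psi_0$.

Now let $\epsilon\to0$ with $2^n\ge\epsilon^{-5}$. The case $E=\infty$ of Theorem 3 shows that the optimal number of samples of a weak sampler is $(r_*^2+o(1))/\epsilon^2$. For an ordinary sampler it is $(r_0^2+o(1))/\epsilon^2$. Here the lower bound is the case $E=0$, and the empirical average attains it by the central limit theorem.

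**Corollary 1** *Fix $\delta$ and $0<\sigma<\frac13$, and let $\epsilon\to0$ with $2^n\ge\epsilon^{-5}$. Among weak $(\epsilon,\delta)$-samplers for functions into $[0,1]$ that use at most $(1-\sigma)t_0$ samples, the best answering probability is $e^{-(h(\sigma)+o(1))t_0}$, where*

$$h(\sigma)=\tfrac16\big(3\sigma+(1-3\sigma)\ln(1-3\sigma)\big).$$

**Proof of Corollary 1:** The sampler constructed for Theorem 3(a) uses only the sequence of sample values. By randomized rounding, it therefore suffices to treat $X=\{1,0\}$.

Put $w=p(1-p)=\psi_0''$ and $\tau=(1-\sigma)/4$. For $t=\lfloor(1-\sigma)t_0\rfloor$ we have $\epsilon\sqrt t\to z\sqrt\tau$. A potential has radius at most $z\sqrt\tau$ exactly when $\psi''\ge w^2/\tau$ almost everywhere. We compute the least deficit of such a potential.

Let $D$ be the even function with $D(0)=0$ and $D''=w^2/\tau-w$. In the variable $u=(2p-1)^2$, integration gives

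$$\frac{dD}{du}=\frac{3\sigma-u}{24\tau(1-u)}.$$

So $D$ attains its maximum $E_*=h(\sigma)/(1-\sigma)$ at the two points $\pm\theta_*$ where $u=3\sigma$.

Suppose that $\psi''\ge w^2/\tau$ almost everywhere. Then $\psi-\psi_0-D$ is convex, by (F4). Comparing its value at $0$ with its values at $\pm\theta_*$ shows that the deficit of $\psi$ is at least $E_*$.

Conversely, let $\psi=\psi_0+D-E_*$ on $[-\theta_*,\theta_*]$, and $\psi=\psi_0$ elsewhere. This is a continuously differentiable potential with deficit $E_*$. Inside the interval, $\psi''=w^2/\tau$. Outside it, $w\le(1-3\sigma)/4\le\tau$, so $\psi''=w\ge w^2/\tau$.

Since $tE_*\sim h(\sigma)t_0$, the corollary follows from Theorem 3. For part (a) of the theorem, use the potential for a slightly larger $\sigma$ and the continuity of $h$. $\square$

Before proving the theorem, we show that potentials can be smoothed.

**Lemma 3** *Let $\psi$ be a potential with deficit at most $E$, let $r>r(\psi)$ and $s>0$, and let $T\subset\mathbf R^{m-1}$ be compact. There is a smooth potential $\tilde\psi$, with positive definite Hessian and deficit at most $E+s$, such that $\rho(A(\nabla^2\tilde\psi)^{-1}A^T)\le r$ on $T$.*

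**Proof.** First note that for a closed symmetric convex set $K$, the positive definite matrices $H$ with $\mathrm{Prob}(\mathcal N(H^{-1})\in K)\ge1-\delta$ form a convex set. Indeed, after a linear change of coordinates, two such matrices are $I$ and $\mathrm{diag}(\lambda_i)$. For $0\le\alpha\le1$ we have $(1-\alpha)I+\alpha\,\mathrm{diag}(\lambda_i)\succeq\mathrm{diag}(\lambda_i^\alpha)$. Now apply (F1) and (F2).

Choose $r(\psi)<r_1<r_2<r_3<r$, and $\zeta\in(0,1)$ with $r_3\le r\sqrt{1-\zeta}$. Choose $\eta>0$ with $\zeta\nabla^2\psi_0\succeq\eta I$ on $T$. Let $\chi$ be a smooth probability density supported in a centered ball of radius $\ell\le s/2$, and put

$$\tilde\psi=(1-\zeta)(\psi*\chi-\ell)+\zeta\psi_0 .$$

This is a smooth potential with positive definite Hessian. Its deficit is at most $E+s$, because $\psi$ is 1-Lipschitz. By (F4), for $\theta\in T$,

$$\nabla^2\tilde\psi(\theta)\succeq(1-\zeta)\int H_u\,\chi(u)\,du,\qquad H_u=\nabla^2\psi(\theta-u)+\eta I .$$

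For almost every $u$, (F3) gives

$$\mathrm{Prob}\big(\|A(\theta-u)\mathcal N(H_u^{-1})\|>r_2\big)\le Q(zr_2/r_1)<\delta .$$

The matrix $A$ is Lipschitz in $\theta$, and $H_u\succeq\eta I$. So if $\ell$ is small enough, independently of $\theta$, then $\mathrm{Prob}(\|A(\theta)\mathcal N(H_u^{-1})\|\le r_3)\ge1-\delta$ for almost every $u$ in the ball. By the convexity noted above, the same holds for the average of the matrices $H_u$. The lemma follows from the choice of $\zeta$. $\square$

**Proof of Theorem 3:**

**(a).** Choose $r_1$ and $\zeta>0$ with $r(\psi)<r_1<(1-\zeta)r$. The sampler replaces each sample value, with probability $\zeta$, by a uniform element of $X$. The resulting values are independent with distribution $p(\theta)$, where $\theta$ lies in a compact set $T$ that depends only on $\zeta$ and $m$. Also, $\mu(\theta)$ is $(1-\zeta)\bar v_f$ plus a known vector. So it suffices to estimate $\mu(\theta)$ to within $(1-\zeta)r/\sqrt t$.

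Take $\tilde\psi$ from Lemma 3, with parameters $r_1$, $s/2$ and $T$. Let $\Phi(\kappa)=\sup_\theta(\langle\kappa,\theta\rangle-\tilde\psi(\theta))$. Let $k=(k_1,\dots,k_{m-1})$ count the occurrences of $x_1,\dots,x_{m-1}$, and let $M(k)$ be the corresponding multinomial coefficient. The sampler answers with probability

$$\frac{e^{-t\Phi(k/t)}}{(t+1)^mM(k)}. \tag{9}$$

This is at most 1. Indeed, $\tilde\psi\le\psi_0$ implies that $-\Phi(k/t)$ is at most the entropy $\mathrm{Ent}$ of the empirical distribution, and $M(k)\ge(t+1)^{-m}e^{t\,\mathrm{Ent}}$. The answer is $\mu(\hat\theta)$, where $\nabla\tilde\psi(\hat\theta)=k/t$. If there is no such $\hat\theta$, the answer is arbitrary.

The probability of seeing $k$ and answering is

$$(t+1)^{-m}\,e^{t(\tilde\psi(\theta)-\psi_0(\theta))}\,e^{-tB_\theta(k/t)},\qquad B_\theta(\kappa)=\Phi(\kappa)-\langle\kappa,\theta\rangle+\tilde\psi(\theta).$$

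The convex function $B_\theta$ has minimum $0$ at $\kappa_\theta=\nabla\tilde\psi(\theta)$. This point is interior to $\Delta$, since $\nabla\tilde\psi$ is an open map. Near it $B_\theta$ is smooth, and its Hessian at $\kappa_\theta$ is $(\nabla^2\tilde\psi(\theta))^{-1}$. By compactness and convexity, $B_\theta(\kappa)\ge c|\kappa-\kappa_\theta|^2$ for all $\kappa\in\Delta$ and $\theta\in T$, with a constant $c>0$.

Consequently, the sums of $e^{-tB_\theta(k/t)}$ are dominated Riemann sums of a Gaussian integral. Uniformly on $T$, the full sum has order $t^{(m-1)/2}$. This gives the required answering probability for large $t$. Moreover, given that the sampler answers, $\sqrt t(k/t-\kappa_\theta)$ converges in distribution to $\mathcal N(\nabla^2\tilde\psi(\theta))$, again uniformly on $T$.

By Taylor expansion, $\sqrt t(\mu(\hat\theta)-\mu(\theta))$ converges to $\mathcal N(C)$, where $C=A(\nabla^2\tilde\psi)^{-1}A^T$. Since $\rho(C)\le r_1<(1-\zeta)r$, fact (F3) shows that the conditional error probability is below $\delta$ for all large $t$.

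**(b).** We proceed in two steps. First we extract a potential from the samplers. Then we bound its radius at every point where it is twice differentiable.

Run the sampler on a random function whose values are independent with distribution $p(\theta)$. For fixed coins, a sequence of sample values with counts $k$ has probability $e^{\langle k,\theta\rangle-t\psi_0(\theta)}$. So, on the event of answering, the joint law of the counts $k$ and the answer $v$ is

$$e^{\langle k,\theta\rangle-t\psi_0(\theta)}\,\nu(k,dv),$$

where $\nu$ is a finite nonzero measure that does not depend on $\theta$.

Given the coins and the sample values, the expectation of $\|\bar v_f-\mu(\theta)\|$ is $O(t/N+N^{-1/2})=O(1/t)$. Hence for every $r'>r$, uniformly in $\theta$,

$$\mathrm{Prob}_\theta\big(\|v-\mu(\theta)\|\le r'/\sqrt t\ \big|\ \text{answer}\big)\ge1-\delta-o(1). \tag{10}$$

Define the potential

$$\psi_t(\theta)=\frac1t\ln\sum_k\nu(k,\mathbf R^d)\,e^{\langle k,\theta\rangle}.$$

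The probability of answering is $e^{t(\psi_t(\theta)-\psi_0(\theta))}$, so $\psi_t$ has deficit at most $E+o(1)$. If $E=\infty$, rescale $\nu$ so that $\psi_t(0)=0$. This changes no conditional distribution, and $\psi_t\le\psi_0$ still holds by (8). In either case, a subsequence of these 1-Lipschitz functions converges, uniformly on compact sets, to a potential $\psi$ with deficit at most $E$. This completes the first step.

For the second step, let $\theta_0$ be a point where $\psi$ has a second-order expansion, and let $\eta>0$. Let $q$ be the quadratic function with the value and gradient of $\psi$ at $\theta_0$, and with Hessian $H=\nabla^2\psi(\theta_0)+\eta I$. On a small closed ball $B$ around $\theta_0$ we have $\psi-q\le-\eta|\theta-\theta_0|^2/4$. Consider the probability distribution on triples $(\theta,k,v)$ that is proportional to

$$1_B(\theta)\,e^{\langle k,\theta\rangle-tq(\theta)}\,d\theta\,\nu(k,dv).$$

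Given $\theta$, the pair $(k,v)$ has the law of a run conditioned on answering. So the event in (10) has probability at least $1-\delta-o(1)$ under this distribution. The marginal density of $\theta$ is proportional to $e^{t(\psi_t-q)}$ on $B$. Since $\psi_t-q$ converges uniformly to a continuous function whose unique maximum is at $\theta_0$, we have $\theta\to\theta_0$ in probability.

Given $(k,v)$, the variable $\theta$ is a Gaussian with mean $\theta_k$ and covariance $(tH)^{-1}$, conditioned to lie in $B$. Here $\theta_k$ solves $\nabla q(\theta_k)=k/t$, and ranges over a bounded set. This conditional law concentrates, uniformly in $k$, at the point of $B$ nearest to $\theta_k$ in the metric of $H$. That point is either $\theta_k$ or a boundary point of $B$. Since $\theta\to\theta_0$, it follows that $\theta_k\to\theta_0$ in probability.

The conditioning on $B$ is therefore negligible. Up to total variation distance $o(1)$, the vector $Y=\sqrt t(\theta-\theta_k)$ is distributed as $\mathcal N(H^{-1})$ and is independent of $(k,v)$. Also, $\sqrt t(\mu(\theta)-\mu(\theta_k))-A(\theta_0)Y\to0$ in probability. By (10), for every $r''>r$,

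$$\mathrm{Prob}\big(\|A(\theta_0)Y-\sqrt t\,(v-\mu(\theta_k))\|\le r''\big)\ge1-\delta-o(1).$$

Condition on $(k,v)$ and apply (F1). This gives $\rho(A(\theta_0)H^{-1}A(\theta_0)^T)\le r''$. Since $\eta$ and $r''$ were arbitrary, (F4) yields $r(\psi)\le r$. $\square$

## 5 On the largest possible saving

By Theorem 1, $r_*^2=\frac23r_0^2$ for real-valued functions. One might expect a sampler to gain much more in high dimension, where it has many directions in which to select. In this section we show that it cannot.

**Theorem 4** *For every finite $X\subset\mathbf R^d$ with at least two points, every norm, and every $\delta\le\frac12$,*

$$r_*^2\ge(2-2\ln2)\,r_0^2 .$$

*Thus, as $\epsilon\to0$ with $2^n\ge\epsilon^{-5}$, a weak $(\epsilon,\delta)$-sampler needs at least $2-2\ln2-o(1)$ times as many samples as the best ordinary one.*

**Proof.** There are three steps. We first extract a linear condition from the distribution that is hardest for ordinary samplers. We then construct a convex function $\Psi$ whose Hessian gives poor precision at *every* point. Finally, we show that every smooth potential has, somewhere, a Hessian that is essentially no larger than that of $\Psi$.

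Let $\pi$ be a distribution on $X$ with $\rho(\Sigma(\pi))=r_0$. Restricting $X$ to the support of $\pi$ preserves $r_0$. It cannot increase $r_*$, since a sampler for $X$ is also a sampler for any subset. So assume that all $\pi_i>0$. After translating $X$, restricting the norm to its span, and changing coordinates, we may also assume that

$$\sum_i\pi_ix_i=0,\qquad\sum_i\pi_ix_ix_i^T=I .$$

For positive definite $C$, let $F(C)=-\ln\mathrm{Prob}(\|\mathcal N(C)\|\le r_0)$. Let $G$ be the gradient of $F$ at $I$. By (F1), $G\succeq0$. The function $p\mapsto F(\Sigma(p))$ has a maximum at the interior point $\pi$. When $p$ moves from $\pi$ toward the point mass at $x_i$, the derivative of $\Sigma(p)$ is $x_ix_i^T-I$. Therefore

$$x_i^TGx_i=\mathrm{tr}\,G\qquad\text{for all }i. \tag{11}$$

For every symmetric matrix $L$, the function $s\mapsto F(e^{sL})$ is convex, by (F2) in an eigenbasis of $L$. Thus $F(C)\ge F(I)+\mathrm{tr}(G\ln C)$. Since $F(I)=-\ln(1-\delta)$, applying this to $C/c$ shows that for every $c>0$,

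$$\mathrm{tr}(G\ln C)\ge(\ln c)\,\mathrm{tr}\,G\quad\Longrightarrow\quad\rho(C)\ge\sqrt c\;r_0. \tag{12}$$

In the second step we construct $\Psi$. Put

$$\beta=1-\ln2,\qquad\kappa(y)=\frac{y-\ln(1+y)}\beta,\qquad\Lambda(u)=\int_{-\infty}^u\kappa(e^w)\,dw .$$

The function $\kappa$ is convex and increasing for $y\ge0$, and $\kappa(1)=1$. Define

$$\Psi(\theta)=\min_{s\in\mathbf R}\Big(s+\sum_{i=1}^m\pi_i\,\Lambda(\theta_i-\ln\pi_i-s)\Big).$$

The minimizer $s$ is unique and depends smoothly on $\theta$. Writing $y_i=e^{\theta_i-s}/\pi_i$, it is determined by

$$\sum_i\pi_i\,\kappa(y_i)=1. \tag{13}$$

Let $\bar y=\sum_i\pi_iy_i$, so that $p_i(\theta)=\pi_iy_i/\bar y$. By (13) and Jensen's inequality, $\bar y\le1$.

The Hessian of $\Psi$ has the form required in (7), with

$$h_i=\pi_iy_i\kappa'(y_i)=\frac{\pi_iy_i^2}{\beta(1+y_i)} .$$

Using $\sum_i\pi_i(1+y_i)x_i=\bar y\mu$, we obtain

$$\begin{aligned}
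A(\nabla^2\Psi)^{-1}A^T&=\frac\beta{\bar y^2}\sum_i\pi_i(1+y_i)(x_i-\mu)(x_i-\mu)^T\\
&=\frac\beta{\bar y^2}\Big(\sum_i\pi_i(1+y_i)x_ix_i^T+(1-\bar y)\mu\mu^T\Big)\\
&\succeq\frac\beta{\bar y^2}\sum_i\pi_i(1+y_i)x_ix_i^T .
\end{aligned}$$

Call the last matrix $C$. Apply (F5), where $V$ has rows $\sqrt{\pi_i}\,x_i^T$ and $D=\mathrm{diag}(1+y_i)$. Together with (11) and (13), this gives

$$\begin{aligned}
\mathrm{tr}(G\ln C)&\ge\Big(\ln\beta-2\ln\bar y+\sum_i\pi_i\ln(1+y_i)\Big)\mathrm{tr}\,G\\
&=\big(\ln\beta-2\ln\bar y+\bar y-\beta\big)\,\mathrm{tr}\,G .
\end{aligned}$$

On $(0,1]$ we have $\bar y-2\ln\bar y\ge1$. So the coefficient of $\mathrm{tr}\,G$ is at least $\ln\beta+1-\beta=\ln(2\beta)$. By (12),

$$\rho\big(A(\nabla^2\Psi)^{-1}A^T\big)\ge\sqrt{2\beta}\;r_0\qquad\text{for every }\theta. \tag{14}$$

In the third step we compare $\Psi$ with an arbitrary potential. Since $\Lambda$ is nonnegative and grows faster than linearly, $\pi_i\Lambda(u)\ge u-O(1)$ for each $i$. Hence $\Psi(\theta)\ge\max_i\theta_i-O(1)$. Fix $\eta>0$, and put

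$$\Psi_\eta(\theta)=(1+\eta)\Psi(\theta)-\eta\sum_i\pi_i\theta_i .$$

All $\pi_i$ are positive and $\theta_m=0$. So $\Psi_\eta(\theta)\ge\max_i\theta_i+c\eta|\theta|-O(1)$ for some $c>0$. By (8), there is therefore a compact set $T$ such that for *every* potential $\tilde\psi$, the function $\tilde\psi-\Psi_\eta$ attains its global maximum in $T$.

Now let $\psi$ be a potential, and let $r>r(\psi)$. Take $\tilde\psi$ from Lemma 3 for this set $T$. At a maximum point of $\tilde\psi-\Psi_\eta$ in $T$, we have $\nabla^2\tilde\psi\preceq(1+\eta)\nabla^2\Psi$. At that point, (14) gives

$$r\ge\rho\big(A(\nabla^2\tilde\psi)^{-1}A^T\big)\ge\sqrt{\frac{2\beta}{1+\eta}}\;r_0 .$$

Letting $r\to r(\psi)$ and $\eta\to0$ completes the proof. $\square$

**Remark:** By Theorems 1 and 4, the infimum of $r_*^2/r_0^2$ over all ranges and norms lies between $2-2\ln2$ and $\frac23$. We leave open whether real-valued functions are the extremal case.
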